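# The Price of a Perfect Score: How Many Tries Post-Selection Needs to Defeat Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the theory of Post-Selection, the practice of trying many learners and reporting the luckiest. Weng showed that an unbounded search produces zero cross-validated error even when nothing has been learned. How far can that search be shortened? We bound it from both sides, over all learning algorithms, for $m$ randomly labeled points and validation sets of size $p$. Against $N$ random splits, or repeated $K$-fold cross-validation with $N$ folds in total, the number of tries needed is $\Theta(N2^p)$ when $\log N=o(\sqrt p)$. Against leave-$p$-out it is $(m/p)^{(1+o(1))p}$ when $1\ll p\ll m$. This exponent is twice the one given by the known reduction to sphere packing. One pure-guess learner attains both bounds. For $p=\delta m$ our lower bound goes beyond what Delsarte's linear program can give. For $p=2$, progression-free sets beat pure guessing, and the answer is $m^{1+o(1)}$.

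## I. Introduction

Weng [1] asked whether cross-validation protects a selection procedure, such as the Super Learner [3], from a lucky candidate. His Theorems 4 and 5 show that the Pure-Guess Nearest Neighbor (PGNN) classifier [2] reaches zero error under ordinary and nested cross-validation. That construction searches separately for each split, using its validation labels. If one seed had to serve all folds, PGNN would have to guess all $m$ labels, which takes about $2^m$ tries.

Suppose that every candidate is cross-validated honestly and only the final choice is post-selected. How many candidates does a perfect score cost?

Blum et al. [4] showed that cross-validation is no worse than a single hold-out fold. In our setting one fold forces order $2^p$ tries. Nachum et al. [5] showed that the hold-out comparison is tight in order for the mean squared error. Du et al. [6] found the sharp constant. They also showed that Gaussian-range tails can be as heavy as those of one fold, because an option that is lucky on the whole sample wins every fold. These results do not give the probability of a perfect score.

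The closest work is by Pahikkala et al. [7]. They observed that, for fixed inputs, the labelings on which a learner has zero leave-$p$-out error form a code of distance $p+1$, and that every such code can be served by some learner. A perfect score on noise therefore has probability at most
$$2^{-m}A_2(m,p+1),\tag{1}$$
where $A_2(m,d)$ is the largest size of a binary code of length $m$ and distance $d$. For $1\ll p\ll m$, sphere packing bounds (1) by $(m/p)^{-(1/2+o(1))p}$. BCH codes [8] show that (1) is at least $(2m)^{-\lceil p/2\rceil}$. We go below this barrier by using the fact that inputs are sampled, so a learner does not know which inputs were held out.

The new results are the following.

(1) *An exact example.* For every protocol, we compute the probability that one seed of a pure-guess learner is perfect (Theorem 1).

(2) *Random splits.* No learner beats this example by more than a factor $1+o(1)$ for random splits, or $2+o(1)$ for repeated $K$-fold (Theorem 2).

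(3) *All splits.* The example has the optimal exponent for leave-$p$-out when $1\ll p\ll m$ (Theorem 3), and is within about $0.07m$ bits of optimal when $p=\delta m$ (Theorem 4). It is not optimal for $p=2$ (Theorem 5).

There are no experiments, and nothing here relies on the Lost-Luck theorem or the allegations in [1].

Sections II and III define the problem. Section IV gives the example. Sections V and VI treat random splits and all splits. Section VII discusses practical issues, and Section VIII concludes.

## II. Post-Selection of Learners

The data set $D$ consists of $m$ independent points $(x,y)$, where $x$ is uniform on $[0,1]$ and $y$ is an independent fair bit. Every classifier thus has test error $1/2$. Logarithms are binary, and $H$ is the binary entropy.

A *learner* $\mathcal A$ is a Borel rule that maps an unordered fit set $F$ and a query $x$ to a label $\mathcal A(F)(x)$. It may do any amount of internal tuning. A randomized method with a fixed seed is a learner.

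A *protocol* $\mathcal V$ is a nonempty list of validation sets $V\subseteq\{1,\dots,m\}$, independent of $D$. We identify indices with data points. A learner *passes* $V$ if $\mathcal A(D\setminus V)$ labels all of $V$ correctly. It is *perfect* if it passes every $V\in\mathcal V$.

The *luck* of a protocol is
$$\lambda=\sup_{\mathcal A}\Pr(\mathcal A\text{ is perfect}).$$
Its *price* $n^*$ is the least size of a library of learners, fixed before $D$ and $\mathcal V$ are drawn, that contains a perfect learner with probability at least $1/2$. The union bound gives
$$n^*\ge 1/(2\lambda).\tag{2}$$

## III. Experimental Protocols

The lower bounds concern three protocols, each with validation sets of size $p$.

- *Monte Carlo:* $N$ independent uniform $p$-subsets.
- *Repeated $K$-fold:* $R\ge1$ independent uniform partitions into $K\ge2$ folds, so $p=m/K$ and $N=RK$.
- *Leave-$p$-out:* all $p$-subsets.

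Our upper bounds on $\lambda$ hold for every input distribution on a standard Borel space, since each is a measurable image of the uniform one. They also hold for learners that receive the fit set in its original order. To see this, attach independent uniform time stamps to the inputs and sort by them.

## IV. First-Fit Theorem

We move the guessing of PGNN inside the learner. Divide $[0,1]$ into $Q$ equal intervals. A *seed* is a uniformly random ordering of the $2^Q$ classifiers that are constant on each interval. The *First-Fit* learner outputs the first classifier that fits $F$, or the zero classifier if none does. It never sees a validation label.

Its luck is governed by the number
$$B(\mathcal V)=\#\{E: E\subseteq V\text{ for some }V\in\mathcal V\}.$$
The proof uses the random-ordering argument of min-wise hashing [10]. For leave-$p$-out it is a form of Gilbert's construction [8].

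**Theorem 1 (First Fit).** *Fix any protocol, any inputs in distinct intervals, and any labels. First-Fit is perfect with probability exactly $1/B(\mathcal V)$ over the seed. Consequently, if $B(\mathcal V)\le b$ always, for an integer $b$, then $\lambda\ge1/b$ and $n^*\le b$.*

*Proof:* A classifier fits $D\setminus V$ exactly when its error set on $D$ lies in $V$. Let $h$ be the first classifier whose error set lies in some $V\in\mathcal V$. If that set is empty, every split outputs $h$ and passes. Otherwise a split whose $V$ contains that set outputs $h$ and fails. Each of the $B(\mathcal V)$ eligible error sets belongs to exactly $2^{Q-m}$ classifiers, which proves the first claim.

Random inputs lie in distinct intervals with probability at least $1-m^2/Q$. On that event, $b$ independent seeds include a perfect one with probability at least $1-1/e$. Take $Q$ large and fix the seeds by averaging. ∎

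The theorem covers any list of splits, including the nested list in [1]. For $K$-fold cross-validation, $B=K(2^{m/K}-1)+1$. In general,
$$B(\mathcal V)\le\min\Big\{N2^p,\ \sum_{i\le p}\binom mi\Big\}.\tag{3}$$
We now ask whether any learner can do better.

## V. Post-Selection under Random Splits

### A. Few Labelings Can Rarely Fail

Fix a learner, and let $f=f(D)$ be the fraction of all $p$-subsets that it fails.

**Lemma 1.** *Let $p\le m/2$, $M\to\infty$ and $\log M=o(\sqrt p)$. Uniformly over learners,*
$$\mathbb E(1-f)^M\le\frac{1+o(1)}{M2^p}.$$

*Proof:* Let $k$ be the least positive integer with $2^k\ge Mk^3$. Put $s=2^k/M$ and $u=p+k$. Then $k\to\infty$, $k^2=o(p)$, $k^3\le s\le2k^3$, and eventually $u\le m$.

*Step 1: restriction to $u$ points.* For a set $U$ of $u$ indices, let $f_U$ be the fraction of $p$-subsets of $U$ that fail. Since $f$ is the average of the $f_U$, convexity and symmetry give $\mathbb E(1-f)^M\le\mathbb E(1-f_U)^M$ for a fixed $U$. Condition on all inputs and on the labels outside $U$. Order the $2^u$ labelings of $U$ so that their values of $f_U$ satisfy $f_1\le f_2\le\cdots$.

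Draw a uniform $k$-subset $I\subset U$ and validate on $U\setminus I$. Say that labelings *collide* if they agree on $I$. Colliding labelings give the same fit set, so at most one of them passes. In particular,
$$\sum_j(1-f_j)\le2^k.\tag{4}$$

*Step 2: counting collisions.* We claim that, for some $\eta=o(1)$,
$$\sum_{j\le L}f_j\ge(1-\eta)\frac{L^2}{2^{k+1}}\qquad(k^2\le L\le k^5).\tag{5}$$
Labelings that all agree in exactly $a$ positions collide with probability $\binom ak/\binom uk$. This lies between $((a-k)_+/u)^k$ and $(a/u)^k$.

If two of the first $L$ labelings agree in more than $0.6u$ positions, then for large $k$ the left side of (5) is at least $0.55^k\ge k^{10}2^{-k}$, and (5) holds.

Otherwise, three of these labelings with pairwise agreements $a,a',a''$ all agree in $(a+a'+a''-u)/2\le0.4u$ positions. The expected number of colliding triples is then at most $L^3\,0.4^k=o(L^22^{-k})$.

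At each position at most $L^2/4$ pairs disagree, as in Plotkin's bound. So the mean pairwise agreement is at least $\frac u2(1-\frac1{L-1})$. By convexity, the expected number of colliding pairs is at least
$$\binom L2 2^{-k}\Big(1-\frac1{L-1}-\frac{2k}u\Big)^k=(1-o(1))\frac{L^2}{2^{k+1}}.$$
A collision class of size $c$ has at least $c-1\ge\binom c2-\binom c3$ failures. This proves (5).

*Step 3: summation.* Put $g_j=Mf_j$ and $b_j=(1-\eta)(j-k^2-1)_+/s$. By (5), all partial sums of $g_j-b_j$ up to $k^5$ are nonnegative. Since $e^{-g_j}$ is nonincreasing, convexity and summation by parts give
$$\sum_{j\le k^5}(e^{-b_j}-e^{-g_j})\ge\sum_{j\le k^5}e^{-g_j}(g_j-b_j)\ge0.$$
Hence
$$\sum_{j\le k^5}(1-f_j)^M\le\sum_{j\le k^5}e^{-b_j}\le k^2+1+\frac s{1-\eta}=(1+o(1))s.$$

For $j>k^5$, (5) gives $g_j\ge(1-\eta)k^5/(2s)\ge k^2/5$. Thus $(1-f_j)^M\le(1-f_j)e^{-k^2/10}$, and by (4) these terms sum to $o(1)$. Dividing the total by $2^u$ gives $(1+o(1))/(M2^p)$. ∎

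### B. Disjoint Folds

The folds of one partition are dependent. We control this with a case of the Brascamp–Lieb inequality of Barthe et al. [11], and include their semigroup argument.

**Lemma 2.** *If a family $\mathcal P$ contains a fraction $\gamma$ of all $p$-subsets, then all folds of a uniform $K$-fold partition lie in $\mathcal P$ with probability at most $\gamma^{K/2}$.*

*Proof:* Let $P_t$ be the rate-one random-transposition semigroup on ordered partitions. The function $G_i=P_t(\varepsilon+\mathbf 1[V_i\in\mathcal P])$ depends only on $V_i$. Put $\Pi=\prod_i\sqrt{G_i}$ and $\rho_i=(G_i\circ\tau)/G_i$, for a uniform transposition $\tau$. At most two $\rho_i$ differ from 1, so the AM–GM inequality gives
$$\frac d{dt}\mathbb E\,\Pi=\mathbb E\Big[\Pi\sum_i\frac{\rho_i-1}2\Big]\ge\mathbb E[\Pi\circ\tau-\Pi]=0.$$
As $t\to\infty$, $\mathbb E\,\Pi\to(\varepsilon+\gamma)^{K/2}$. Compare with $t=0$ and let $\varepsilon\to0$. ∎

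Together the lemmas show that the first term in (3) is sharp.

**Theorem 2 (Price of Random Splits).** *Let $p\le m/2$, $N\to\infty$ and $\log N=o(\sqrt p)$. For Monte Carlo cross-validation,*
$$\lambda=\frac{1+o(1)}{N2^p}.$$
*For repeated $K$-fold cross-validation, $1\le N2^p\lambda\le2+o(1)$. In both cases $n^*=\Theta(N2^p)$.*

*Proof:* Given $D$, a learner is perfect with probability $(1-f)^N$ in the first protocol, and at most $(1-f)^{N/2}$ in the second by Lemma 2. Apply Lemma 1 and (2). The reverse bounds follow from Theorem 1 and (3). ∎

For bounded $N$, the conclusion $n^*=\Theta(N2^p)$ follows from Theorem 1 and the trivial bound $\lambda\le2^{-p}$.

## VI. Post-Selection under All Splits

### A. Adding Points That Create No Luck

Fix a learner and the leave-$p$-out protocol. Let $\mathcal G$ be the family of $m$-point labeled sets, with distinct inputs, on which the learner is perfect. Call two sets *far* if they share fewer than $m-p$ labeled points. We use only the following fact:
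$$S,S'\in\mathcal G,\quad(x,0)\in S,\quad(x,1)\in S'\quad\Longrightarrow\quad S,S'\text{ are far}.\tag{6}$$
Indeed, otherwise take $F\subseteq S\cap S'$ of size $m-p$. It contains neither $(x,0)$ nor $(x,1)$, so $\mathcal A(F)(x)$ would equal both 0 and 1.

The code bound (1) uses (6) only when $S$ and $S'$ have the same inputs. To use the rest, we enlarge the sample, in the spirit of Levenshtein's duality between deletions and insertions [12]. Let $W_j$ be the first $m+j$ points of an infinite independent sample, so that $W_0=D$.

**Theorem 3 (Price of All Splits).** *For leave-$p$-out and all $1\le p\le m$,*
$$\Big(\sum_{i\le p}\binom mi\Big)^{-1}\le\lambda\le2^{p-1}\binom{m+p-1}{p-1}^{-1}.$$
*If $p\to\infty$ and $p/m\to0$, both $n^*$ and $1/\lambda$ equal $(m/p)^{(1+o(1))p}$.*

*Proof:* The lower bound is Theorem 1. For the upper bound, let $u_j$ be the probability that $W_j$ contains exactly one member of $\mathcal G$. Then $u_0=\Pr(D\in\mathcal G)$.

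Let $1\le j\le p-1$, and let $x$ be the input of the next point after $W_{j-1}$. At least one label for $x$ creates no new member of $\mathcal G$. Otherwise there would be members $S\ni(x,0)$ and $S'\ni(x,1)$, each with $m-1$ points in $W_{j-1}$. Then
$$|S\cap S'|\ge2(m-1)-(m+j-1)\ge m-p,$$
contrary to (6).

So with probability at least $u_{j-1}/2$, the set $W_j$ contains exactly one member and that member avoids the last point. By exchangeability this event has probability $u_j\,j/(m+j)$. Thus
$$u_j\ge\frac{m+j}{2j}\,u_{j-1}.$$
Multiply over $j$ and use $u_{p-1}\le1$.

The two bounds give $(p-1)\log\frac m{2p}\le\log\frac1\lambda\le p\log\frac{em}p$. With (2) and Theorem 1, this proves the last claim. ∎

### B. Holding Out a Constant Fraction

When $p=\delta m$, we can add about $\delta m/(1-\delta)$ points instead of $\delta m$. Uniqueness may fail in such a large sample, but only boundedly many of its members can be pairwise far. The proof tracks that number.

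**Theorem 4 (Constant Fraction).** *If $p/m\to\delta\in(0,1/2)$, then both $\frac1m\log n^*$ and $\frac1m\log\frac1\lambda$ lie between*
$$\frac{H(\delta)-\delta}{1-\delta}-o(1)\qquad\text{and}\qquad H(\delta)+o(1).$$

*Proof:* The upper bound is Theorem 1. For the lower bound, fix $0<\gamma<\delta$ and an integer $r$ with $\delta(1-1/r)>\gamma$. Put $t=\lfloor\gamma m/(1-\gamma)\rfloor$ and $\Lambda=m+t$.

Let $W$ be a labeled set with distinct inputs and $|W|\le\Lambda$. A *$k$-family* of $W$ consists of $k$ pairwise far members of $\mathcal G$, each with fewer than $k$ points outside $W$. Let $\alpha(W)$ be the largest $k\le r$ for which one exists, or 0 if there is none. Adding points cannot decrease $\alpha$.

*Step 1: $\alpha(W)<r$ for large $m$.* This is Johnson's counting argument. Given an $r$-family, let $d(z)$ count its members that contain $z$. By Cauchy–Schwarz,
$$\frac{r^2(m-r)^2}{\Lambda}\le\sum_{z\in W}d(z)^2\le rm+r(r-1)(m-p).$$
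Dividing by $r^2m$ and letting $m\to\infty$ gives $1-\gamma\le1-\delta(1-1/r)$, a contradiction.

*Step 2: one new point.* When $k=\alpha(W)\ge1$, choose a $k$-family depending only on the set $W$. Let $\theta(W,z)$ be the fraction of its members that avoid $z$, and put $\phi(W)=\Lambda^k$. When $\alpha(W)=0$, put $\phi=\theta=0$.

The choice can be made measurably. Only the pattern of intersections with $W$ matters, and each of the finitely many patterns is feasible on an analytic set. Sort $W$ by input and take the first feasible pattern.

For $|W|<\Lambda$ and a new input $x$, write $z_y=(x,y)$ and $W^y=W\cup\{z_y\}$. We claim that
$$\phi(W)\le\sum_{y=0}^1\phi(W^y)\Big(\theta(W^y,z_y)+\frac1\Lambda\Big).\tag{7}$$
This is immediate if $\alpha(W)=0$, or if $\alpha(W^y)>\alpha(W)$ for some $y$. So let all three values equal $k\ge1$, and suppose $\theta(W^0,z_0)+\theta(W^1,z_1)<1$.

For each $y$, collect the members of the chosen family of $W^y$ that contain $z_y$. In total there are more than $k$. They are pairwise far, by definition within each family and by (6) across the two. Each has at most $k$ points outside $W$. Any $k+1$ of them therefore form a $(k+1)$-family of $W$. Since $k+1\le r$ by Step 1, this contradicts $\alpha(W)=k$, and (7) follows.

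*Step 3: averaging.* Put $\Phi_j=\mathbb E\,\phi(W_j)$. Each chosen member for $W_j$ avoids at most $j+r-1$ points of $W_j$. Take expectations in (7), and use exchangeability and $\Lambda\ge m+j$:
$$\Phi_{j-1}\le\frac{2(j+r)}{m+j}\,\Phi_j\qquad(1\le j\le t).$$
Since $\Pr(D\in\mathcal G)\le\Phi_0$ and $\Phi_t\le\Lambda^r$, uniformly over learners
$$\Pr(D\in\mathcal G)\le\Lambda^r\,2^t\binom{t+r}{r}\binom{m+t}{t}^{-1}=2^{-m\frac{H(\gamma)-\gamma}{1-\gamma}+O(\log m)}.$$
Let $\gamma\uparrow\delta$ and apply (2). ∎

The two exponents differ by $\delta(1-H(\delta))/(1-\delta)$, whose maximum is numerically about $0.07$. At $\delta=\frac12-\frac1\pi$ they are $0.613\ldots$ and $0.683\ldots$. At this $\delta$, Salmon [9] proved that Delsarte's linear program gives rate exactly $1/2$. Through (1), that method can therefore give only the exponent $0.5$.

### C. Pure Guessing Is Not Always Optimal

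For $p=2$, Theorem 3 places the price between order $m$ and order $m^2$. The lower bound has the correct exponent.

**Theorem 5 (Leave-Two-Out).** *For $p=2$, both $n^*$ and $1/\lambda$ equal $m^{1+o(1)}$.*

*Proof:* By Theorem 3 and (2), it suffices to construct $m^{1+o(1)}$ learners that include a perfect one with probability $1-o(1)$.

Divide $[0,1]$ into $m$ equal cells, and let $c(x)$ be the cell of $x$. By Behrend [13], there are distinct integers $a_1,\dots,a_m\in[1,J]$, with $J=m^{1+o(1)}$, that contain no nontrivial three-term arithmetic progression.

With probability $1-o(1)$, every cell holds at most $\ell=\lceil3\ln m/\ln\ln m\rceil$ points, and the inputs lie in distinct intervals of the partition into $m^3$ equal parts. Draw $q=2^\ell\lceil2\ln m\rceil=m^{o(1)}$ independent uniform classifiers $h_0,\dots,h_{q-1}$ that are constant on those intervals. On the event above, a given cell is fitted by none of them with probability at most $m^{-2}$. We can therefore fix the list so that, with probability $1-o(1)$ over $D$, every cell is fitted by some $h_i$.

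For a labeled set $S$, let $\sigma_c(S)$ be the least $i$ such that $h_i$ fits the points of $S$ in cell $c$, or 0 if there is none. Define
$$\Sigma(S)=\Big(\sum_{(x,y)\in S}y\bmod3,\ \ \sum_{(x,y)\in S}(-1)^ya_{c(x)}\bmod2J,\ \ \sum_c\sigma_c(S)\bmod q\Big).$$
The library has one learner for each of the $6Jq$ possible values of $\Sigma(D)$. Each acts as if its value were correct, and outputs 0 if the steps below are inconsistent.

Consider the learner with the correct value. It receives $F$ and a held-out input $x$ in cell $c$, and computes $\Sigma(D)-\Sigma(F)$. The first coordinate gives the number of held-out ones. If this is 0 or 2, the label is known. Otherwise the second coordinate determines the integer $\Delta=a_{c_0}-a_{c_1}$, where $c_y$ is the cell of the held-out point with label $y$.

- If $\Delta=0$, both held-out points lie in cell $c$. All other cells are intact, so the third coordinate gives $\sigma_c(D)$. The classifier with this index labels $x$ correctly.
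- If $\Delta\ne0$, label 0 implies that $a_c-\Delta$ is one of the $a_i$, and label 1 implies that $a_c+\Delta$ is. Both memberships together would give a progression, so the label is determined.

This learner passes every split. ∎

## VII. Practical Issues

### A. Resources of Development

Weng [1] argues that a reported score should be judged together with the resources spent to obtain it. The theorems make this quantitative for the number of tries. If the best of $n$ learners, chosen in advance, has zero leave-$p$-out error, then
$$n\,2^{p-1}\binom{m+p-1}{p-1}^{-1}$$
bounds the probability of that outcome under independent fair labels. No stability or capacity assumption is needed.

For example, take $m=100$ and $p=10$. A library of 10,231 learners defeats ten-fold cross-validation, whereas leave-ten-out requires more than $4\times10^9$.

### B. Scope

The price counts submitted learners and ignores the computation inside them, which is exponential for First-Fit. The results also concern an error of exactly zero, as do Theorems 4 and 5 of [1]. They do not imply that more splits protect against moderately inflated scores; see [6].

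## VIII. Conclusions

(A) The zero cross-validated error of [1] can be reached by one honestly validated learner, with probability exactly $1/B(\mathcal V)$ per seed. (B) In the range of Theorem 2, no learner improves on this asymptotically for Monte Carlo splits, or by more than a factor two for repeated $K$-fold. (C) For leave-$p$-out with $1\ll p\ll m$, sampled inputs double the sphere-packing exponent, and pure guessing attains the doubled exponent.

Two gaps remain. For fixed $p\ge3$, the price is only shown to lie between order $m^{p-1}$ and order $m^p$. For $p=\delta m$, we do not know whether $H(\delta)$ is the exact exponent.
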